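# Optimal Safe Designs for Fixed-Budget Comparisons of Two Arms with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who compares two treatments on a fixed budget can split it evenly or adapt the split to the data. Qin (2022) asked whether an adaptive design can match the error exponent of uniform sampling on every instance. For two Bernoulli arms, such a design is known to gain nothing. We settle the question for two arms with general bounded rewards, where unequal variances give adaptation something to exploit. Call a design safe at level $C$ if its exponent is always at least the smaller of $C$ and the exponent of uniform sampling. For every finite $C$, we characterise exactly the instances with exponent below $C$ on which a safe design can beat uniform sampling. They exist if and only if the rewards can take at least three values. We propose Safe Neyman Allocation with Postponement (SNAP), which gains on all of them at once. It can also be tuned to attain, as the gap between the arms tends to zero, the largest exponent of any safe design. In particular, uniform sampling is inadmissible for two arms with three equally spaced outcomes whose probabilities are bounded below. For $C=\infty$, in contrast, no safe design gains on any instance.

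## 1 Introduction

When a company tests a new price or a clinic tests a new treatment, the number of observations is often fixed in advance, and the experiment ends with a choice between two arms. The usual design gives half of the observations to each. If one arm is much noisier than the other, an uneven split estimates the difference more precisely. The variances are rarely known, however, so the split must be learned from the same data that may be misleading about the means. The experimenter would like to adapt only if this cannot make a wrong choice more likely.

We study this problem in the fixed-budget model of best-arm identification (Audibert et al., 2010). The probability of choosing the worse arm decays exponentially in the budget, and a design is judged by its exponent on each instance. Qin (2022) posed the open problem of whether any design other than uniform sampling is at least as good as uniform sampling on every instance. If such a design is also strictly better on some instance, uniform sampling is called inadmissible.

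For two Gaussian arms with known variances, Kaufmann et al. (2016) show that the allocation of Neyman (1934), proportional to the standard deviations, is optimal. In general the best fixed allocation depends on the instance (Glynn and Juneja, 2004). Degenne (2023) shows that no design matches it everywhere for two Bernoulli arms, and Goldberger (2026) gives such a result for three or more arms. Two papers address the question of Qin directly and are closest to ours. Imbens et al. (2025) show that uniform sampling is inadmissible for three or more Gaussian arms by eliminating poor arms early, which is not possible with two. Wang et al. (2024) show that it is admissible for two Bernoulli arms. Binary rewards are special, however, because arms with nearly equal means have nearly equal variances.

Designs that learn the variances have been studied under other criteria. Hahn et al. (2011) and Dai et al. (2023) use them to reduce the variance of an estimated treatment effect, and Cai and Rafi (2024) find that they can lose to an even split when the pilot is small. Adusumilli (2022) proves that Neyman allocation is minimax for choosing between two arms under local asymptotics, and Kato (2023) studies its exponent for Gaussian arms with unknown variances and a small gap. These guarantees do not compare a design with uniform sampling on every instance. To our knowledge, the question has remained open for two arms with rewards in $[0,1]$, and even for rewards with three values.

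We answer it for every compact set of possible rewards. We require the exponent of a design to be at least that of uniform sampling, truncated at a level $C$. The choice $C=\infty$ gives the original question on the class of all instances. A finite $C$ permits a loss only where the error probability with budget $T$ is at most about $e^{-CT}$ anyway, and it permits no loss on any class of instances whose exponents are below $C$. Our design, Safe Neyman Allocation with Postponement (SNAP), moves from the even split towards Neyman allocation as far as this requirement allows. It follows the resulting allocation with the delayed tracking of Komiyama et al. (2022).

The variances alone do not determine how far a design may move. An error typically occurs when the data look like a tie between the arms. The design then cannot tell whether the true gap is small, or is large and hidden by a rare sample. Suppose, for example, that the first arm appears to pay $1$ with probability $0.1$ and the second appears to pay $0.3$ with probability $1/3$. The first has the larger variance, and it is the more informative arm about a small gap. If the second arm is in truth far better, then the second is the more informative one. Any departure from the even split loses under one of these two explanations.

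Our theory shows that this conflict is the only obstacle when $C$ is finite. An uneven split is allowed at a tie exactly when the same arm is the more informative one against every exponential tilt of the tie up to level $C$ (Theorem 1). A safe design can beat uniform sampling on an instance exactly when its most likely tie has this property, and SNAP then does so (Theorem 2). As the gap tends to zero, Neyman allocation restricted to an interval of safe allocations is optimal among all safe designs (Theorem 3). Outcomes at the ends of the range shrink this interval as $C$ grows, even if they have never been observed (Proposition 3). At $C=\infty$ no gain is left (Theorem 4).

Section 2 describes the problem and SNAP, and Section 3 states the results. Section 4 works out three examples, and Section 5 discusses what remains open. All proofs are in the supplementary material that follows the references.

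## 2 Methodology

### 2.1 Problem setup

Let $S$ be a known compact subset of $[0,1]$ that contains $0$ and $1$. A pair $\nu=(\nu_1,\nu_2)$ consists of two distributions on $S$, and convergence of pairs means weak convergence. Write $m(P)$ and $\sigma(P)$ for the mean and the standard deviation of $P$, and $\Delta(\nu)=m(\nu_1)-m(\nu_2)$ for the gap. Let $X_1\sim\nu_1$ and $X_2\sim\nu_2$ be independent. We call $\nu$ an *instance* if $\Delta(\nu)\ne0$, neither $X_1$ nor $X_2$ is constant, and $X_1-X_2$ takes both signs with positive probability. For $S=\{0,1\}$ these are the Bernoulli pairs with distinct means in $(0,1)$. The instances with a positive and a negative gap form the sets $\mathcal M^+$ and $\mathcal M^-$.

For each budget $T$, a design $A$ draws $T$ rewards one at a time and then recommends an arm. Each choice may depend on $T$, on the earlier rewards and on independent randomisation. An error is a recommendation of the arm with the smaller mean, and the exponent of $A$ is
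$$\Gamma_A(\nu)=\liminf_{T\to\infty}-\frac1T\log\Pr\nolimits_\nu(\text{error}).$$
Uniform sampling draws $\lfloor T/2\rfloor$ rewards from each arm and recommends the larger sample mean. By Cramér's theorem, its exponent on an instance is
$$U(\nu)=\max_{\theta\in\mathbb R}g_\nu(\theta),\qquad g_\nu(\theta)=-\tfrac12\log\mathbb E\,e^{-\theta(X_1-X_2)}.$$
For $C\in(0,\infty]$, a design is *safe at level $C$* if $\Gamma_A(\nu)\ge\min\{C,U(\nu)\}$ for every instance $\nu$.

Write $\nu_1^\theta$ for the distribution proportional to $e^{\theta x}\nu_1(dx)$, write $\nu_2^\theta$ for that proportional to $e^{-\theta x}\nu_2(dx)$, and let $\nu^\theta=(\nu_1^\theta,\nu_2^\theta)$. A *tie* is a pair with equal means and positive variances. For an instance, $g_\nu$ is strictly concave, tends to $-\infty$ in both directions and has derivative $\Delta(\nu^{-\theta})/2$. Its maximiser $\theta(\nu)$ therefore has the sign of $\Delta(\nu)$, and $\rho(\nu)=\nu^{-\theta(\nu)}$ is a tie, which we call the most likely tie of $\nu$. Conversely, if $\rho$ is a tie and $\theta\ne0$, then $\rho^\theta$ is an instance whose most likely tie is $\rho$.

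For a tie $\rho$, we write $u$ for the common mean, $\sigma_1$ and $\sigma_2$ for the standard deviations, and
$$a(\theta)=\log\mathbb E_{\rho_1}e^{\theta(X-u)},\qquad b(\theta)=\log\mathbb E_{\rho_2}e^{-\theta(X-u)}.$$
With $\mathrm{KL}$ the Kullback–Leibler divergence,
$$a(\theta)=\mathrm{KL}(\rho_1\|\rho_1^\theta),\qquad b(\theta)=\mathrm{KL}(\rho_2\|\rho_2^\theta),\qquad U(\rho^\theta)=\tfrac12\{a(\theta)+b(\theta)\}.\tag{1}$$
Thus $a(\theta)$ and $b(\theta)$ measure how much one more draw from each arm helps to prevent the instance $\rho^\theta$ from looking like $\rho$.

### 2.2 Safe allocations

An allocation $w\in[0,1]$ is the proportion of the draws given to the first arm. For pairs $Q$ and $\nu$, write $Q\prec\nu$ if $\mathrm{KL}(Q_1\|\nu_1)$ and $\mathrm{KL}(Q_2\|\nu_2)$ are both finite, and in that case let
$$K_w(Q,\nu)=w\,\mathrm{KL}(Q_1\|\nu_1)+(1-w)\,\mathrm{KL}(Q_2\|\nu_2).$$
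This is the exponent of the probability that rewards from $\nu$ look like $Q$ under the allocation $w$. Expanding the densities of $\nu^{-\theta}$ gives
$$K_{1/2}(Q,\nu)+\tfrac12\theta\Delta(Q)=g_\nu(\theta)+K_{1/2}(Q,\nu^{-\theta}).\tag{2}$$
We call $w$ safe at $Q$ if
$$K_w(Q,\nu)+\tfrac12\theta\Delta(Q)\ge\min\{C,g_\nu(\theta)\}\tag{3}$$
for every pair $\nu$ and every $\theta\in\mathbb R$ with $Q\prec\nu$ and $g_\nu(\theta)\ge0$. The constraints are linear in $w$, and $w=1/2$ satisfies them by (2). The safe allocations therefore form a closed interval $W(Q)$ that contains $1/2$.

If $\rho$ is a tie and $\rho\prec\nu$, then either $\nu$ is an instance, or $\Delta(\nu)=0$ and $g_\nu\le0$ by Jensen's inequality. Hence $w\in W(\rho)$ if and only if
$$K_w(\rho,\nu)\ge\min\{C,U(\nu)\}\quad\text{for every instance }\nu\text{ with }\rho\prec\nu.\tag{4}$$

Neyman allocation is $w_{\mathrm N}(Q)=\sigma(Q_1)/\{\sigma(Q_1)+\sigma(Q_2)\}$, or $1/2$ if both variances vanish. Let $w^\star(Q)$ be the point of $W(Q)$ nearest to $w_{\mathrm N}(Q)$. It lies between $1/2$ and $w_{\mathrm N}(Q)$. For a parameter $\kappa\in[0,1)$, SNAP uses the safe allocation
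$$w_\kappa(Q)=(1-\kappa)\,w^\star(Q)+\kappa/2.$$

**Remark 1 (Checking safety).** Fix $\theta$ and bounds $k_1$ and $k_2$ on the two divergences. The largest $g_\nu(\theta)$ is then found by minimising $\mathbb E_{\nu_1}e^{-\theta X}$ and $\mathbb E_{\nu_2}e^{\theta X}$ separately, subject to $\mathrm{KL}(Q_i\|\nu_i)\le k_i$. These are convex problems of the kind solved in empirical KL-UCB (Cappé et al., 2013). Checking (3) thus reduces to a search over $(\theta,k_1,k_2)$.

### 2.3 Sampling and recommendation

The allocation should be safe for the data that it produces, but it must be chosen before they are seen. We resolve this with the delayed tracking of Komiyama et al. (2022). The design keeps a store of observed rewards, takes from each arm of the store the share that the allocation prescribes, and replaces that share by new draws.

Let $B=\lceil T^{1/3}\rceil$ and $n=\lfloor T/(B+2)\rfloor-1$, with $T$ large enough that $n\ge1$. Let $S_T$ consist of $0$, $1$ and one point of $S$ from each interval $[(j-1)/B,j/B]$, $j=1,\dots,B$, that meets $S$. SNAP rounds each reward at random to one of the two adjacent points of $S_T$ that enclose it, so as to preserve its mean. A reward moves by at most $2/B$ on average. The pair $\tilde\nu_T$ of rounded rewards therefore has the same gap as $\nu$ and converges to $\nu$.

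SNAP first draws $n$ rewards from each arm and lets $Q^{(1)}$ be their pair of empirical distributions. In batch $\ell=1,\dots,B$ it sets $w=w_\kappa(Q^{(\ell)})$ and draws $n_{\ell,1}=\lceil nw\rceil$ and $n_{\ell,2}=\lceil n(1-w)\rceil$ rewards from the two arms. With $P_i^{(\ell)}$ their empirical distributions, the store becomes
$$Q_i^{(\ell+1)}=\Big(1-\frac{n_{\ell,i}}n\Big)Q_i^{(\ell)}+\frac{n_{\ell,i}}n\,P_i^{(\ell)}.\tag{5}$$
This uses at most $2n+B(n+1)\le T$ draws, and any remaining draws are ignored. SNAP recommends the first arm if $\sum_{\ell=1}^B\Delta(Q^{(\ell)})\ge0$ and the second otherwise.

**Proposition 1 (Safety).** *Let*
$$H(\nu,\theta)=\inf_{Q\prec\nu}\big\{K_{w_\kappa(Q)}(Q,\nu)+\tfrac12\theta\Delta(Q)\big\}.$$
*For every instance $\nu$ and every $\theta$ with $\theta\Delta(\nu)>0$, SNAP satisfies*
$$\Pr\nolimits_\nu(\text{error})\le(n+1)^{2(B+1)(B+2)}\exp\{-nB\,H(\tilde\nu_T,\theta)\}.$$
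*Consequently $\Gamma_{\mathrm{SNAP}}(\nu)\ge\liminf_TH(\tilde\nu_T,\theta)$, and SNAP is safe at level $C$.*

## 3 Theoretical analysis

Section 3.1 determines the ties at which an uneven allocation is safe. Section 3.2 shows that these ties decide where uniform sampling can be beaten, and Section 3.3 finds the largest gain for small gaps. Section 3.4 compares safe designs with Neyman allocation and treats $C=\infty$.

### 3.1 Safe allocations at a tie

For a tie $\rho$ and a finite $C$, let
$$J(\rho)=\{\theta:a(\theta)+b(\theta)\le2C\},\qquad D_\rho(\theta)=\frac{a(\theta)-b(\theta)}{\theta^2},\qquad D_\rho(0)=\frac{\sigma_1^2-\sigma_2^2}2.$$
The set $J(\rho)$ is a compact interval with $0$ in its interior, and $D_\rho$ is continuous. We call $\rho$ *ordered* at level $C$ if $D_\rho$ has no zero in $J(\rho)$.

**Theorem 1 (Safe allocations).** *Let $C<\infty$ and let $\rho$ be a tie.*

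*(a) If $\rho$ is not ordered, then $W(\rho)=\{1/2\}$.*

*(b) If $\rho$ is ordered, then $w^\star(\rho)-1/2$ is nonzero and has the sign of $\sigma_1-\sigma_2$.*

Condition (4) involves every instance, but Theorem 1 decides whether it leaves any freedom from a function of one variable. By (1), a tie is ordered when the variances differ and the noisier arm is the more informative one against every tilt $\rho^\theta$ with $0<U(\rho^\theta)\le C$.

### 3.2 Upper bound and achievability

We next bound the exponent of an arbitrary design. We call a design consistent if its error probability tends to zero on every instance. Every safe design is consistent.

**Proposition 2 (Upper bound).** *Let $A$ be consistent and let $\rho$ be a tie.*

*(a) There are $w^+,w^-\in[0,1]$ such that $\Gamma_A(\nu)\le K_{w^\pm}(\rho,\nu)$ for every $\nu\in\mathcal M^\pm$ with $\rho\prec\nu$.*

*(b) If $A$ is safe at a level $C\in(0,\infty]$ and $W(\rho)=\{1/2\}$, then (a) holds with $w^+=w^-=1/2$.*

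Part (a) is a change of measure in the manner of Lai and Robbins (1985) and Kaufmann et al. (2016). Wang et al. (2024) use such bounds near equal Bernoulli means. Part (b) needs a further argument, because a design may choose its allocation according to the arm that it is about to recommend. The instances that forbid an uneven split may all lie in $\mathcal M^-$, and the design could then try to gain on $\mathcal M^+$ alone. We show that it would have to commit to its recommendation with part of the budget unspent, and would therefore lose on instances with a small gap.

**Theorem 2 (Where uniform sampling can be beaten).** *Let $C<\infty$ and let $\nu$ be an instance with $U(\nu)<C$.*

*(a) If $\rho(\nu)$ is not ordered, every design $A$ that is safe at level $C$ has $\Gamma_A(\nu)=U(\nu)$.*

*(b) If $\rho(\nu)$ is ordered, SNAP with any $\kappa\in(0,1)$ has $\Gamma_{\mathrm{SNAP}}(\nu)>U(\nu)$.*

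The two parts leave no boundary case. Since SNAP does not depend on $\nu$, a single design gains wherever a gain is possible below level $C$.

**Corollary 1.** *Let $C<\infty$. Some design that is safe at level $C$ beats uniform sampling on some instance with $U(\nu)<C$ if and only if $S$ has at least three points.*

### 3.3 Optimality for small gaps

Small gaps need the largest budgets, so we measure the size of the gain there. The efficiency of a design at a tie $\rho$ is
$$e_A(\rho)=\liminf_{\nu\to\rho}\frac{2\Gamma_A(\nu)}{\Delta(\nu)^2},$$
where $\nu$ ranges over instances. We compare it with
$$I_\rho(w)=\frac{w(1-w)}{(1-w)\sigma_1^2+w\sigma_2^2}.$$
Under a fixed allocation $w\in(0,1)$, the difference of the sample means has variance $1/\{TI_\rho(w)\}$. The function $I_\rho$ is concave and has its unique maximum at $w_{\mathrm N}(\rho)$.

**Theorem 3 (Optimal efficiency).** *Let $C<\infty$ and let $\rho$ be a tie.*

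*(a) Every design $A$ that is safe at level $C$ has $e_A(\rho)\le I_\rho\{w^\star(\rho)\}$.*

*(b) SNAP has $e_{\mathrm{SNAP}}(\rho)\ge I_\rho\{w_\kappa(\rho)\}$.*

With $\kappa=0$, SNAP is therefore the most efficient safe design at every tie simultaneously. A positive $\kappa$ gives the strict gains of Theorem 2(b). By concavity, it keeps at least a fraction $1-\kappa$ of the largest possible gain in efficiency over $I_\rho(1/2)$.

### 3.4 Comparison with Neyman allocation

Neyman allocation depends only on the variances of the tie. The safe interval also depends on where its mean lies in the range of possible rewards.

**Proposition 3 (Range bound).** *Let $\rho$ be a tie with mean $u$.*

*(a) For all sufficiently small $C$, $w^\star(\rho)=w_{\mathrm N}(\rho)$.*

*(b) For every $C\in(0,\infty]$ and every $w\in W(\rho)$,*
$$|2w-1|\,|2u-1|\le\frac{2\log2}{C+\log2}.$$

*(c) If $A$ is consistent and $e_A(\rho)\ge I_\rho\{w_{\mathrm N}(\rho)\}$, then, with the infimum over instances,*
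$$\inf_\nu\frac{\Gamma_A(\nu)}{U(\nu)}\le1-|2w_{\mathrm N}(\rho)-1|\,|2u-1|.$$

By (a), safety at a low enough level costs no efficiency at a given tie. By (c), a design with the efficiency of Neyman allocation loses elsewhere whenever $\sigma_1\ne\sigma_2$ and $u\ne1/2$, however it learns the variances. For $S=[0,1]$ the bound in (c) can be arbitrarily close to zero. The instances behind (b) and (c) have a large exponent and put most of their mass on $0$ and $1$, whether or not $\rho$ puts any mass there.

**Theorem 4 (Admissibility on all instances).** *If $\Gamma_A(\nu)\ge U(\nu)$ for every instance $\nu$, then $\Gamma_A(\nu)=U(\nu)$ for every instance $\nu$.*

Theorem 4 extends the conclusion of Wang et al. (2024) from $S=\{0,1\}$ to every $S$. Corollary 1 shows that, as soon as there is a third outcome, this conclusion depends on instances with arbitrarily large exponents.

## 4 Examples

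### 4.1 Binary rewards

For $S=\{0,1\}$, every tie has $D_\rho(0)=0$, so no tie is ordered. By Theorem 1(a) and Proposition 2(b), a design that is safe at any level $C>0$, however small, has $\Gamma_A(\nu)\le U(\nu)$ on every instance.

### 4.2 Three outcomes

Let $S=\{0,1/2,1\}$, as when a response is rated poor, fair or good. For $p\in(0,1/3)$, consider the class of instances in which every outcome has probability at least $p$ under each arm. On this class $\mathbb Ee^{-\theta(X_1-X_2)}\ge\Pr(X_1=X_2)\ge p$, so $U(\nu)\le\frac12\log(1/p)$. SNAP with any larger finite $C$ is thus at least as good as uniform sampling on the whole class.

Let $\rho_i$ have probabilities $(q_i,1-2q_i,q_i)$, where $p<q_2<q_1<(1-p)/2$. Then
$$e^{a(\theta)}-e^{b(\theta)}=2(q_1-q_2)\{\cosh(\theta/2)-1\},$$
so $\rho$ is ordered at every finite level. For small $\theta\ne0$ the instance $\rho^\theta$ belongs to the class, and SNAP with $\kappa>0$ is strictly better on it. Uniform sampling is therefore inadmissible on this class, although there are only two arms.

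### 4.3 Two prices

Let $S=[0,1]$. Suppose that the first arm pays $1$ with probability $0.1$, the second pays $s\in(0.2,1)$ with probability $0.1/s$, and both pay $0$ otherwise. This is a tie with $\sigma_1>\sigma_2$, and
$$e^{a(\theta)}-e^{b(\theta)}=0.1e^{0.9\theta}-(1-0.1/s)e^{0.1\theta}+0.9e^{-0.1\theta}-(0.1/s)e^{-(s-0.1)\theta}.$$
A combination of four distinct exponentials has at most three real zeros, counted with multiplicity. This one has a double zero at $0$, is positive nearby and is negative as $\theta\to-\infty$. It therefore has exactly one other zero $\theta_0<0$, and the tie is ordered if and only if $C<a(\theta_0)$.

For $s=0.3$, the example of Section 1, $\theta_0\approx-8.47$ and the threshold is about $0.74$. For $s=0.8$, $\theta_0\approx-0.54$ and the threshold is about $0.012$. An uneven split thus remains safe to a much higher level in the first case.

## 5 Discussion

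With two arms and bounded rewards, whether adaptation comes for free depends on how far the comparison with uniform sampling is carried. Up to any finite level it does so exactly at the ordered ties. Over all instances it never does. Nearby ties with mean other than $1/2$ remove the gain even at the symmetric ties of Section 4.2, which are ordered at every finite level.

Some questions remain. Theorem 2 says whether a gain is possible on a fixed instance, but Theorem 3 gives its largest size only as the gap tends to zero. The largest safe exponent at a fixed gap is not determined here. Our results also concern exponents only. The factor in front of the bound of Proposition 1 is $\exp\{O(T^{2/3}\log T)\}$, so we do not claim a gain at moderate budgets. Finally, the proof of Proposition 2(b) uses that both variances are positive, and pairs with a constant arm would need a separate treatment.

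## Supplementary material

### S1 Preliminary results

We use Pinsker's inequality, the data processing inequality and the following standard facts (Dembo and Zeitouni, 1998). The set of pairs is weakly compact. The divergence satisfies $\mathrm{KL}(Q\|P)=\sup_f\{\mathbb E_Qf-\log\mathbb E_Pe^f\}$ over continuous $f$, so it is convex in $Q$ and jointly lower semicontinuous. A sample of size $k$ from a distribution $P$ on $d$ points has at most $(k+1)^d$ possible empirical distributions, and each such $Q$ has probability at most $e^{-k\mathrm{KL}(Q\|P)}$. Note also that $g_\nu(\theta)$ and $\nu^\theta$ are jointly continuous in $(\nu,\theta)$.

Let $\psi_P(s)=\log\mathbb E_Pe^{s\{X-m(P)\}}$. Its second and third derivatives are central moments of a distribution on $[0,1]$, so $\psi_P''\le1/4$ and $|\psi_P'''|\le1$. Hence, uniformly in $P$,
$$\psi_P(s)\le s^2/8,\qquad\psi_P(s)=\tfrac12\sigma(P)^2s^2+O(|s|^3),\qquad\psi_P'(s)=\sigma(P)^2s+O(s^2).\tag{S1}$$

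**Lemma S1.** *If $Q\prec\nu$ and $w\in(0,1)$, then $K_w(Q,\nu)+\theta\Delta(Q)/2\ge g_{\nu,w}(\theta)$, where*
$$g_{\nu,w}(\theta)=\frac{\theta\Delta(\nu)}2-w\,\psi_{\nu_1}\Big(\frac{-\theta}{2w}\Big)-(1-w)\,\psi_{\nu_2}\Big(\frac{\theta}{2(1-w)}\Big)$$
*and $g_{\nu,1/2}=g_\nu$. As $\nu$ tends to a tie $\rho$ and $\theta\to0$, uniformly for $w$ in compact subsets of $(0,1)$,*
$$g_{\nu,w}(\theta)=\frac{\theta\Delta(\nu)}2-\frac{\theta^2}{8}\Big\{\frac1{I_\rho(w)}+o(1)\Big\},\qquad\frac{\partial g_{\nu,w}(\theta)}{\partial w}=\frac{\theta^2}8\Big\{\frac{\sigma_1^2}{w^2}-\frac{\sigma_2^2}{(1-w)^2}+o(1)\Big\}.$$

*Proof.* The variational formula gives $\mathrm{KL}(Q_i\|\nu_i)\ge s_i\{m(Q_i)-m(\nu_i)\}-\psi_{\nu_i}(s_i)$. Take $s_1=-\theta/(2w)$ and $s_2=\theta/\{2(1-w)\}$, and add the two bounds with weights $w$ and $1-w$. The derivative in $w$ is $\phi_1(s_1)-\phi_2(s_2)$, where $\phi_i(s)=s\psi_{\nu_i}'(s)-\psi_{\nu_i}(s)$. Both expansions follow from (S1). ∎

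**Lemma S2.** *(a) For every tie $\rho$ there is $c>0$ such that, for all $Q$ near $\rho$, the conditions $Q\prec\nu$ and $g_\nu(\theta)\ge0$ imply $2K_{1/2}(Q,\nu)\ge c|\theta|-\log2$.*

*(b) If $w\in W(Q)$ and $m(Q_1)\in[d,1-d]$ with $d>0$, then $(1-w)\log(2/d)\ge\min\{C,d^2/8\}$. The same holds with $Q_2$ and $w$ in place of $Q_1$ and $1-w$.*

*Proof.* (a) Under $\rho$, the difference $X_1-X_2$ has mean zero and is not constant. So there are $d,p>0$ such that $\{X_1-X_2>d\}$ and $\{X_2-X_1>d\}$ both have probability above $p$. These sets are open, so the same holds under every $Q$ near $\rho$. On one of them, $-\theta(X_1-X_2)\ge d|\theta|$. Since $g_\nu(\theta)\ge0$, Markov's inequality bounds its probability under $\nu$ by $e^{-d|\theta|}$. Data processing applied to the product measures gives $2K_{1/2}(Q,\nu)\ge pd|\theta|-\log2$.

(b) Write $\delta_x$ for the point mass at $x$. If $\Delta(Q)\le0$, take $\nu_1=Q_1$, $\nu_2=(d/2)Q_2+(1-d/2)\delta_0$ and $\theta=d$. Then $\Delta(\nu)\ge d/2$, so (S1) gives $g_\nu(\theta)\ge\theta\Delta(\nu)/2-\theta^2/8\ge d^2/8$. The left side of (3) is at most $(1-w)\log(2/d)$. If $\Delta(Q)>0$, use $\delta_1$ and $\theta=-d$. The last claim follows by exchanging the arms. ∎

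**Lemma S3.** *Let $C<\infty$ and let $\rho$ be a tie with $D_\rho>0$ on $J(\rho)$. Let $Q_j\to\rho$ be pairs and let $w_j\to w$ be allocations with $w_j>1/2$. If $w=1/2$ or $1/2<w<w^\star(\rho)$, then $w_j\in W(Q_j)$ for all large $j$.*

*Proof.* Since $\sigma_1>\sigma_2>0$, in both cases $w<w_{\mathrm N}(\rho)<1$. If the claim fails, then along a subsequence there are $\nu_j$ and $\theta_j$ with $Q_j\prec\nu_j$, $g_{\nu_j}(\theta_j)\ge0$ and
$$K_{w_j}(Q_j,\nu_j)+\tfrac12\theta_j\Delta(Q_j)<\min\{C,g_{\nu_j}(\theta_j)\}.\tag{S2}$$
Write $k_{j,i}=\mathrm{KL}(Q_{j,i}\|\nu_{j,i})$. Because $1/2\in W(Q_j)$ and $w_j>1/2$, (S2) implies $k_{j,1}<k_{j,2}$.

By Lemma S2(a) and (S2), for large $j$,
$$(1-w_j)(c|\theta_j|-\log2)\le(1-w_j)(k_{j,1}+k_{j,2})\le C+\tfrac12|\theta_j|\,|\Delta(Q_j)|.$$
Since $\Delta(Q_j)\to0$, the sequences $\theta_j$ and $k_{j,i}$ are bounded. Passing to a further subsequence, let $\nu_j\to\nu$, $\theta_j\to\theta$ and $k_{j,i}\to k_i$. Then $k_1\le k_2$ and $g_\nu(\theta)\ge0$, and lower semicontinuity gives $\mathrm{KL}(\rho_i\|\nu_i)\le k_i$. With $\gamma=\min\{C,g_\nu(\theta)\}$, (S2) gives $wk_1+(1-w)k_2\le\gamma$.

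If $w>1/2$, the safety of $w^\star=w^\star(\rho)$ gives $w^\star k_1+(1-w^\star)k_2\ge\gamma$. As $w^\star>w$, this forces $k_1=k_2$. In both cases, therefore, $(k_1+k_2)/2\le\gamma$. By (2),
$$g_\nu(\theta)+K_{1/2}(\rho,\nu^{-\theta})=K_{1/2}(\rho,\nu)\le\tfrac12(k_1+k_2)\le\gamma\le g_\nu(\theta).$$
Equality holds throughout. Hence $\nu=\rho^\theta$, $k_1=a(\theta)$, $k_2=b(\theta)$ and $\theta\in J(\rho)$. Since $k_1\le k_2$ and $D_\rho>0$ on $J(\rho)$, we obtain $\theta=0$ and $\nu=\rho$.

The expansions of Lemma S1 now apply. Because $w<w_{\mathrm N}(\rho)$, the function $v\mapsto g_{\nu_j,v}(\theta_j)$ is nondecreasing on $[1/2,w_j]$ for large $j$. The left side of (S2) is then at least $g_{\nu_j,w_j}(\theta_j)\ge g_{\nu_j}(\theta_j)$, which is a contradiction. ∎

For the last lemma, fix a design $A$ and let $N_i(t)$ be its number of draws from arm $i$ in the first $t$ rounds. For pairs $\alpha$ and $\beta$ and a stopping time $\tau\le T$, let $R_T$ be the law of the experiment when the rewards come from $\alpha$ up to round $\tau$ and from $\beta$ afterwards. Let $F_T$ be events with $\limsup_TR_T(F_T)>0$. We call $v$ a *cluster allocation* of these events if
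$$\limsup_TR_T\big(F_T\cap\{N_1(T)/T\in O\}\big)>0$$
for every neighbourhood $O$ of $v$. One exists because $[0,1]$ is compact.

**Lemma S4.** *Let $\nu$ be an instance with $\alpha\prec\nu$ and $\beta\prec\nu$, and suppose that on $F_T$ the recommendation is an error for $\nu$.*

*(a) We have $\Gamma_A(\nu)\le k$ if, on $F_T$,*
$$\sum_{i=1}^2\big[N_i(\tau)\,\mathrm{KL}(\alpha_i\|\nu_i)+\{N_i(T)-N_i(\tau)\}\,\mathrm{KL}(\beta_i\|\nu_i)\big]\le Tk+O(1).$$

*(b) If $v$ is a cluster allocation, then $\Gamma_A(\nu)\le vk_1+(1-v)k_2$, where $k_i=\max\{\mathrm{KL}(\alpha_i\|\nu_i),\mathrm{KL}(\beta_i\|\nu_i)\}$.*

*Proof.* Generate the rewards under $R_T$ from four independent i.i.d. sequences with laws $\alpha_1,\alpha_2,\beta_1,\beta_2$. The log-likelihood ratio $L_T$ of $R_T$ against $\Pr_\nu$ is the total of four partial sums. Each has at most $T$ integrable i.i.d. terms, whose mean is the corresponding divergence. By the strong law, the largest deviation of such a partial sum from its mean, over lengths up to $T$, is $o(T)$ almost surely. For every $\epsilon>0$ we thus have $L_T\le T(k+\epsilon)$ on $F_T$, outside an event whose probability under $R_T$ tends to zero. Hence
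$$\Pr\nolimits_\nu(F_T)\ge\mathbb E_{R_T}\big[\mathbf 1_{F_T}e^{-L_T}\big]\ge e^{-T(k+\epsilon)}\{R_T(F_T)-o(1)\},$$
which proves (a). For (b), apply (a) to $F_T\cap\{N_1(T)/T\in O\}$ and shrink $O$. ∎

### S2 Proofs of the main results

#### S2.1 Proof of Proposition 1

The convexity argument is that of Komiyama et al. (2022). Call the list of $Q^{(1)}$ and all $P_i^{(\ell)}$ with $n_{\ell,i}>0$ a record. It determines the batch sizes, the stores and the recommendation. Since $|S_T|\le B+2$ and $n_{\ell,i}\le n$, there are at most $(n+1)^{2(B+1)(B+2)}$ records.

Fix a record of positive probability and write $d_i(P)=\mathrm{KL}(P\|\tilde\nu_{T,i})$. This is finite for every distribution in the record and every store. Conditioning on one batch at a time bounds the probability of the record by $e^{-L}$, where
$$L=\sum_{i=1}^2\Big\{n\,d_i(Q_i^{(1)})+\sum_{\ell=1}^Bn_{\ell,i}\,d_i(P_i^{(\ell)})\Big\}.$$
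By (5) and convexity,
$$n_{\ell,i}\,d_i(P_i^{(\ell)})\ge n_{\ell,i}\,d_i(Q_i^{(\ell)})+n\,d_i(Q_i^{(\ell+1)})-n\,d_i(Q_i^{(\ell)}).$$
Summing over $\ell$ and $i$, and using $d_i\ge0$, gives
$$L\ge\sum_{\ell,i}n_{\ell,i}\,d_i(Q_i^{(\ell)})\ge n\sum_{\ell=1}^BK_{w_\kappa(Q^{(\ell)})}(Q^{(\ell)},\tilde\nu_T).$$
If the record leads to an error, then $\theta\sum_\ell\Delta(Q^{(\ell)})\le0$, so $L\ge nB\,H(\tilde\nu_T,\theta)$. A union bound over the records proves the inequality.

The logarithm of the number of records is $o(T)$, $nB/T\to1$ and $|H|\le|\theta|/2$, so the bound on the exponent follows. For $\theta=\theta(\nu)$ we have $g_{\tilde\nu_T}(\theta)\to U(\nu)>0$. Since $w_\kappa(Q)\in W(Q)$ for every $Q$, (3) gives $\liminf_TH(\tilde\nu_T,\theta)\ge\min\{C,U(\nu)\}$. ∎

#### S2.2 Proof of Theorem 1

(a) Let $w\ne1/2$. Exchanging the arms if necessary, assume $w>1/2$. For $\nu=(\rho_1^s,\rho_2^t)$, (1) and (2) give
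$$K_w(\rho,\nu)=w\,a(s)+(1-w)\,b(t),\qquad g_\nu(\theta)=\tfrac12\{a(s)+b(t)-a(s-\theta)-b(t-\theta)\}.\tag{S3}$$

Suppose first that $D_\rho(0)=0$, so that $\sigma_1=\sigma_2$. Take $s=2(1-w)\theta$ and $t=2w\theta$. By (S1), $K_w(\rho,\nu)=2w(1-w)\sigma_1^2\theta^2+O(|\theta|^3)$ and $g_\nu(\theta)=\sigma_1^2\theta^2/2+O(|\theta|^3)$. Since $4w(1-w)<1$, (3) fails for small $\theta\ne0$.

Otherwise there is $\theta\ne0$ with $a(\theta)=b(\theta)=\gamma\le C$. The functions $a$ and $b$ are strictly convex with their minima at $0$, so their derivatives at $\theta$ are nonzero. For small $\epsilon>0$ we can thus choose $s,t=\theta+O(\epsilon)$ with $a(s)=\gamma-\epsilon$ and $b(t)=\gamma+2w\epsilon$. Then (S3) gives
$$K_w(\rho,\nu)=\gamma-w(2w-1)\epsilon<\gamma,\qquad g_\nu(\theta)=\gamma+\tfrac12(2w-1)\epsilon+O(\epsilon^2)>\gamma,$$
so (3) fails again.

(b) Exchanging the arms if necessary, assume $D_\rho>0$ on $J(\rho)$. Then $w_{\mathrm N}(\rho)>1/2$. Lemma S3 with $Q_j=\rho$ and $w_j\downarrow1/2$ shows that $W(\rho)$ contains a point above $1/2$. Hence $w^\star(\rho)>1/2$. ∎

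We record a consequence for later use.

**Lemma S5.** *If $C<\infty$ and $Q_j$ tends to a tie $\rho$, every limit point of $w_\kappa(Q_j)$ lies between $w_\kappa(\rho)$ and $w_{\mathrm N}(\rho)$.*

*Proof.* The point $w^\star(Q_j)$ lies between $1/2$ and $w_{\mathrm N}(Q_j)$, and $w_{\mathrm N}(Q_j)\to w_{\mathrm N}(\rho)$. This proves the claim if $\rho$ is not ordered, since then $w_\kappa(\rho)=1/2$. If $D_\rho>0$ on $J(\rho)$, Lemma S3 shows that every $w\in(1/2,w^\star(\rho))$ is safe at $Q_j$ for large $j$. It is also below $w_{\mathrm N}(Q_j)$ for large $j$, so $\liminf_jw^\star(Q_j)\ge w^\star(\rho)$. The remaining case is symmetric. ∎

#### S2.3 Proof of Proposition 2

If $\rho\prec\nu$, then $\rho^s\prec\nu$ for every $s$, and dominated convergence gives
$$\mathrm{KL}(\rho_i^s\|\nu_i)\to\mathrm{KL}(\rho_i\|\nu_i)\quad\text{as }s\to0.\tag{S4}$$

(a) For $\epsilon>0$, the design recommends the second arm with probability tending to one under $\rho^{-\epsilon}$. Let $v_\epsilon$ be a cluster allocation of this event, with $\alpha=\beta=\rho^{-\epsilon}$. Lemma S4(b) gives $\Gamma_A(\nu)\le K_{v_\epsilon}(\rho^{-\epsilon},\nu)$ for every $\nu\in\mathcal M^+$ with $\rho\prec\nu$. Let $w^+$ be a limit point of $v_\epsilon$ as $\epsilon\downarrow0$, and apply (S4). Define $w^-$ in the same way from $\rho^\epsilon$.

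(b) Let $W^\pm$ be the set of allocations that satisfy (4) for $\nu\in\mathcal M^\pm$. These are intervals that contain $1/2$, and $W(\rho)=W^+\cap W^-$. Safety and (a) give $w^\pm\in W^\pm$. Suppose that $w^+=1/2+2\eta$ with $\eta>0$. We show that $W^-$ also contains a point above $1/2$, which contradicts $W(\rho)=\{1/2\}$. The other three cases follow by reversing the signs of the tilts and by exchanging the arms.

Choose $\zeta\in(0,\eta)$ with $\zeta\sigma_1^2<\eta\sigma_2^2$. Let $\tau$ be the first round $t$ with $N_1(t)\ge(1/2+\zeta)T$, or $T$ if there is none, and let
$$G_T=\{N_1(\tau)\ge(1/2+\zeta)T,\ N_2(\tau)\le(1/2-\eta)T\}.$$
This event is determined at round $\tau$, and it contains $\{N_1(T)\ge(1/2+\eta)T\}$.

Let $\theta>0$ be so small that $U(\rho^\theta)<C$ and $\zeta a(\theta)<\eta b(\theta)$. By (1), (S4) and the definition of $w^+$, there is $\epsilon\in(0,\theta)$ with $v_\epsilon>1/2+\eta$ and
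$$(1/2+\zeta)\,\mathrm{KL}(\rho_1^{-\epsilon}\|\rho_1^\theta)+(1/2-\eta)\,\mathrm{KL}(\rho_2^{-\epsilon}\|\rho_2^\theta)<U(\rho^\theta).\tag{S5}$$
Let $R_T$ use $\alpha=\rho^{-\epsilon}$ up to round $\tau$ and $\beta=\rho^\theta$ afterwards. The event $G_T$ has the same probability under $R_T$ as under $\rho^{-\epsilon}$, so $\limsup_TR_T(G_T)>0$.

The probability under $R_T$ that $G_T$ occurs and the second arm is recommended tends to zero. If it did not, we could apply Lemma S4(a) with $\nu=\rho^\theta$. The rounds after $\tau$ contribute nothing and $N_1(\tau)\le(1/2+\zeta)T+1$, so (S5) would give $\Gamma_A(\rho^\theta)<U(\rho^\theta)$, contrary to safety.

The events that $G_T$ occurs and the first arm is recommended therefore have a cluster allocation $v'_\theta$, and $v'_\theta\ge1/2+\zeta$. Lemma S4(b) applies to these events for every $\nu\in\mathcal M^-$ with $\rho\prec\nu$. Let $v'\ge1/2+\zeta$ be a limit point of $v'_\theta$ as $\theta\downarrow0$. Since $\epsilon<\theta$, (S4) gives $\Gamma_A(\nu)\le K_{v'}(\rho,\nu)$ for all these $\nu$. By safety, $v'\in W^-$. ∎

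#### S2.4 Proofs of Theorem 2 and Corollary 1

Write $\rho=\rho(\nu)$ and $\theta=\theta(\nu)$, so that $\theta\in J(\rho)$.

(a) Theorem 1(a) and Proposition 2(b) give $\Gamma_A(\nu)\le K_{1/2}(\rho,\nu)=U(\nu)$. Safety gives the reverse inequality.

(b) By symmetry, assume $D_\rho>0$ on $J(\rho)$. Suppose that $\Gamma_{\mathrm{SNAP}}(\nu)\le U(\nu)$. By Proposition 1, there are pairs $\nu_j\to\nu$ and $Q_j\prec\nu_j$ such that
$$h_j=K_{w_\kappa(Q_j)}(Q_j,\nu_j)+\tfrac12\theta\Delta(Q_j)$$
satisfies $\limsup_jh_j\le U(\nu)$. For large $j$, $0<g_{\nu_j}(\theta)<C$. Combining (3) for $w^\star(Q_j)$ and (2), with weights $1-\kappa$ and $\kappa$, gives
$$h_j\ge g_{\nu_j}(\theta)+\kappa\,K_{1/2}(Q_j,\nu_j^{-\theta}).$$
Since $g_{\nu_j}(\theta)\to U(\nu)$, we have $K_{1/2}(Q_j,\nu_j^{-\theta})\to0$. As $\nu_j^{-\theta}\to\rho$, Pinsker's inequality gives $Q_j\to\rho$. Moreover,
$$\mathrm{KL}(Q_{j,1}\|\nu_{j,1})=\mathrm{KL}(Q_{j,1}\|\nu_{j,1}^{-\theta})-\theta\,m(Q_{j,1})-\log\mathbb E_{\nu_{j,1}}e^{-\theta X}\to a(\theta),$$
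and likewise $\mathrm{KL}(Q_{j,2}\|\nu_{j,2})\to b(\theta)$. Thus
$$h_j=U(\nu)+\{w_\kappa(Q_j)-1/2\}\{a(\theta)-b(\theta)\}+o(1).$$
Here $a(\theta)>b(\theta)$. By Lemma S5 and Theorem 1(b), $\liminf_jw_\kappa(Q_j)\ge w_\kappa(\rho)>1/2$. Hence $\liminf_jh_j>U(\nu)$, which is a contradiction. ∎

For Corollary 1, no tie is ordered if $S=\{0,1\}$. Otherwise take $s\in S\cap(0,1)$, let $\rho_1$ be the Bernoulli distribution with mean $s$, and let $\rho_2=(1-\eta)\delta_s+\eta\rho_1$. Then $b(\theta)\le\eta\{e^{a(-\theta)}-1\}$. The compact interval $\{\theta:a(\theta)\le2C\}$ contains $J(\rho)$ and does not depend on $\eta$. On it, $a(\theta)/\theta^2$ is bounded away from zero and $\{e^{a(-\theta)}-1\}/\theta^2$ is bounded. So $\rho$ is ordered for small $\eta>0$, and Theorem 2(b) applies to $\rho^\theta$ for small $\theta\ne0$. ∎

#### S2.5 Proof of Theorem 3

(a) For $w\in[0,1]$ and $r\ne0$, let $\nu=(\rho_1^s,\rho_2^t)$ with $s=(1-w)r$ and $t=wr$. This is an instance whose gap $a'(s)+b'(t)$ has the sign of $r$. With $V=(1-w)\sigma_1^2+w\sigma_2^2$, (S1) and (S3) give
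$$\Delta(\nu)=Vr+O(r^2),\qquad K_w(\rho,\nu)=\tfrac12w(1-w)Vr^2+O(|r|^3).$$
Hence $2K_w(\rho,\nu)/\Delta(\nu)^2\to I_\rho(w)$ as $r\to0$. By Proposition 2(a), every consistent design therefore satisfies
$$e_A(\rho)\le\min\{I_\rho(w^+),I_\rho(w^-)\}.\tag{S6}$$
For a safe design, $w^\pm\in W^\pm$, with the intervals of Section S2.3. If $w^+$ and $w^-$ lie on the same side of $1/2$, the one nearer to $1/2$ belongs to $W^+\cap W^-=W(\rho)$. Otherwise concavity bounds the minimum in (S6) by $I_\rho(1/2)$. In either case $e_A(\rho)\le\max_{w\in W(\rho)}I_\rho(w)=I_\rho\{w^\star(\rho)\}$.

(b) Let $I=I_\rho\{w_\kappa(\rho)\}$. Suppose that there are $I'<I$ and instances tending to $\rho$, with gaps $\Delta_j$, on which SNAP has exponents below $I'\Delta_j^2/2$. Apply Proposition 1 to the $j$th instance with $\theta_j=2I\Delta_j$, and take its rounded pair at a suitable $T\ge j$. This gives pairs $\nu_j\to\rho$ with $\Delta(\nu_j)=\Delta_j$, and pairs $Q_j\prec\nu_j$, such that
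$$K_{w_j}(Q_j,\nu_j)+\tfrac12\theta_j\Delta(Q_j)<\tfrac12I'\Delta_j^2,\qquad w_j=w_\kappa(Q_j).\tag{S7}$$
In particular, $K_{w_j}(Q_j,\nu_j)\to0$.

Passing to a subsequence and exchanging the arms if necessary, assume $w_j\ge1/2$. Pinsker's inequality then gives $Q_{j,1}\to\rho_1$. Since $0<u<1$, Lemma S2(b) bounds $1-w_j$ away from zero, so also $Q_{j,2}\to\rho_2$. By Lemma S5, the limit points of $w_j$ lie in a compact subset of $(0,1)$ on which $I_\rho\ge I$. By Lemma S1, the left side of (S7) is then at least
$$\frac{\theta_j\Delta_j}2-\frac{\theta_j^2}8\Big\{\frac1I+o(1)\Big\}=\tfrac12\{I+o(1)\}\Delta_j^2,$$
which contradicts (S7). ∎

#### S2.6 Proof of Proposition 3

(a) Write $w=w_{\mathrm N}(\rho)$. We may assume $w\ne1/2$. If the claim fails, there are $C_j\to0$, pairs $\nu_j$ and numbers $\theta_j$ with $K_w(\rho,\nu_j)<\min\{C_j,g_{\nu_j}(\theta_j)\}$. Pinsker's inequality gives $\nu_j\to\rho$, and $\theta_j$ is bounded by Lemma S2(a). Every limit point $\theta$ has $g_\rho(\theta)\ge0$, and hence $\theta=0$. Lemma S1 then gives
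$$K_w(\rho,\nu_j)\ge g_{\nu_j}(\theta_j)+\frac{\theta_j^2}8\Big\{\frac1{I_\rho(1/2)}-\frac1{I_\rho(w)}+o(1)\Big\}\ge g_{\nu_j}(\theta_j)$$
for large $j$, which is a contradiction.

(b) For $t>2\log2$, let
$$\nu_1(dx)\propto\delta_1(dx)+e^{-t(1-x)}\rho_1(dx),\qquad\nu_2(dx)\propto\delta_0(dx)+e^{-tx}\rho_2(dx).$$
Both normalising constants lie in $[1,2]$. Therefore $\mathrm{KL}(\rho_1\|\nu_1)\le t(1-u)+\log2$ and $\mathrm{KL}(\rho_2\|\nu_2)\le tu+\log2$. Also $\mathbb E_{\nu_1}e^{-tX}\le2e^{-t}$ and $\mathbb E_{\nu_2}e^{tX}\le2$, so $g_\nu(t)\ge t/2-\log2>0$. Thus $\nu\in\mathcal M^+$, and
$$K_w(\rho,\nu)\le\frac t2\{1-(2w-1)(2u-1)\}+\log2.$$
Exchanging the arms in this construction gives an instance in $\mathcal M^-$ and reverses the sign of the product. For each $w$, one of the two instances therefore satisfies
$$U(\nu)\ge\frac t2-\log2,\qquad K_w(\rho,\nu)\le\frac t2\big(1-|2w-1|\,|2u-1|\big)+\log2.\tag{S8}$$
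For finite $C$, take $t=2(C+\log2)$ and use (4). An allocation that is safe for $C=\infty$ is safe for every finite $C$, which gives the remaining case.

(c) By (S6), $w^+=w^-=w_{\mathrm N}(\rho)$. Apply Proposition 2(a) to the instances in (S8) and let $t\to\infty$. ∎

#### S2.7 Proof of Theorem 4

The design is safe at level $C=\infty$. By Proposition 3(b), $W(\rho')=\{1/2\}$ for every tie $\rho'$ whose mean is not $1/2$. Proposition 2(b) then gives $\Gamma_A(\nu)\le K_{1/2}(\rho',\nu)$ for every such tie and every instance $\nu$ with $\rho'\prec\nu$.

Fix an instance $\nu$, and let $\rho=\rho(\nu)$ have mean $u$. Both variances of $\rho$ are positive. For every $u'$ near $u$, there are therefore $s$ and $t$ such that $\rho'=(\rho_1^s,\rho_2^t)$ is a tie with mean $u'$, and $s,t\to0$ as $u'\to u$. Letting $u'\to u$ through values other than $1/2$ and using (S4), we obtain $\Gamma_A(\nu)\le K_{1/2}(\rho,\nu)=U(\nu)$. ∎
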